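\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Square-Root Law for the Consensus Phase of Over-the-Air Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning, each device needs its own weighted sum of its neighbors' models. Over-the-air computation delivers one such sum in one transmission block, but a precoder designed for one receiver is wrong for the others. Receivers are therefore scheduled in turn, and a consensus phase among $N$ devices takes up to $N$ blocks. We show that about $\sqrt N$ blocks are necessary and sufficient when devices may retransmit scalar combinations of the signals they overhear. On every graph, and for almost every channel, every mixing matrix can be realized exactly in $\sqrt N(\log N)^{O(1)}$ blocks. The devices are half-duplex and have one antenna, and the channel may be static. On unit-disk graphs the maximum degree replaces $N$ under the square root, whereas graphs of large girth require a number of blocks linear in the degree. On the complete graph the optimum is $2\sqrt N+O(1)$. Under independent fading, $O(\sqrt N)$ blocks suffice with causal channel knowledge and fixed transmit power, and the consensus noise vanishes as the network grows.
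\end{abstract}

\section{Introduction}
Decentralized federated learning (FL) trains a model without a parameter server. Devices alternate between local gradient steps and a consensus phase, which multiplies the array of local models by a mixing matrix $\bm W$ \cite{tutorial}. This matrix governs convergence and is commonly optimized in advance \cite{xiao}. Over-the-air computation (AirComp) is a natural way to apply it, because the wireless channel adds simultaneous transmissions.

With a single receiver, the latency of AirComp does not depend on the number of devices. This advantage is lost in a decentralized network, where a transmitter cannot invert its channels to all its neighbors at once. Ozfatura, Rini and G\"und\"uz \cite{ozfatura} and Xing, Simeone and Bi \cite{xing} separate conflicting receivers by scheduling. Shi, Zhou and Shi \cite{shi} combine such a schedule with gradient tracking and variance reduction. They measure convergence per consensus phase and note that a phase may occupy $N$ transmission blocks. Graph coloring does not remove this cost, since the neighbors of any one device must be served in different blocks. Their work thus leaves a basic question: \emph{how many blocks does a consensus phase really need?}

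Several alternatives to scheduling have been studied. Chen and Malitsky \cite{chen} design precoders and decoders jointly across blocks. As we show, every such one-hop scheme still needs a number of blocks linear in the average degree for almost every $\bm W$. Neighborhood gossip \cite{nazer} and broadcast-aware designs \cite{nguyen} change $\bm W$ to suit the channel. Non-coherent AirComp \cite{michelusi} needs no schedule, but it realizes weights determined by the path losses, and only in expectation. Alignment methods serve several receivers at once by using multiple antennas \cite{lan,dong}, or by coding over exponentially many channel states \cite{cj,multicluster}. Node-variant graph filters \cite{segarra} exchange signals repeatedly, but gain only $N$ coefficients per round. To our knowledge, no analog scheme was known that realizes an arbitrary $\bm W$ in $o(N)$ blocks on a dense single-antenna network with static channels.

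In this paper, we answer the question for the scalar, half-duplex analog transceivers of \cite{shi}. A signal that is interference to the device hearing it can be stored and forwarded. Over $M$ blocks, a device then controls about $M^2/4$ coefficients instead of $M$. We prove that these coefficients can be put to use on \emph{every} graph, so that the worst-case number of blocks is $\sqrt N$ up to logarithmic factors. We also determine the optimum on the complete graph up to an additive constant, show that short cycles are needed for a gain, and bound the noise under independent fading.

The closest earlier work is on relay networks. About $s^2$ amplify-and-forward relays can orthogonalize $s$ source--destination pairs \cite{rankov}; see \cite{dana} for a related square-root scaling and \cite{geng} for interactive alignment. Applying that technique to one submatrix of a dense $\bm W$ at a time still takes order $N$ blocks. Our two-hop scheme reuses every overheard signal for every group of receivers, in the manner of the baby-step giant-step method of Paterson and Stockmeyer \cite{ps}. Our parameter count also follows theirs. General graphs need a different construction. It combines expander decomposition \cite{kvv} and randomized routing \cite{valiant} with a specialization argument of the kind used in algebraic network coding \cite{km}.

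\subsubsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The maximum and average degrees of the graph are $\Delta$ and $\bar\Delta$. Constants in $O(\cdot)$ are absolute.

\section{System Model and Problem Formulation}
\subsection{System Model}
The devices $\cN=\{1,\dots,N\}$, $N\ge2$, are the vertices of a connected undirected graph $\cG=(\cN,\cE)$. They minimize $\frac1N\sum_i f_i(\bm\theta)$, where the loss $f_i$ is known only to device $i$. At the start of a consensus phase, device $i$ holds $\bm\theta_i\in\R^d$ with $\|\bm\theta_i\|\le B$. At the end it should hold
\begin{equation}\label{eq:target}
\sum_{j\in\cN}w_{ij}\bm\theta_j .
\end{equation}

\begin{definition}[Mixing matrix]
A matrix $\bm W$ is \emph{supported on $\cG$} if $w_{ij}=0$ for all distinct nonadjacent $i,j$. It is a \emph{mixing matrix} if it is also symmetric and doubly stochastic.
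\end{definition}

The edge weights of mixing matrices form a full-dimensional polytope in $\R^{\cE}$. ``Almost every mixing matrix'' refers to Lebesgue measure on this polytope.

\subsection{Communication Model}
\subsubsection{Scheduling}
A phase consists of $M$ blocks of $d$ channel uses each. In each block, each device either transmits or listens. A device $i$ that listens in block $t$ receives
\begin{equation}\label{eq:channel}
\bm y_i^t=\sum_{j\ne i}h_{ij}^t\bm x_j^t+\bm z_i^t .
\end{equation}
Here $\bm x_j^t=\bm0$ if $j$ listens, $h_{ij}^t=0$ if $i$ and $j$ are nonadjacent, and the noises $\bm z_i^t\sim\mathcal{CN}(\bm0,\sigma^2\bm I_d)$ are independent. Every edge carries interference, whether or not $\bm W$ uses it. The power constraint is $\E\|\bm x_j^t\|^2\le P$.

\subsubsection{Transmission}
We allow a device to scale and add the vectors it has.

\begin{definition}[Analog protocol]\label{def:protocol}
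In an \emph{analog protocol}, every transmission of device $i$, and its final output, is a linear combination of $\bm\theta_i$ and the signals it has received so far. The coefficients are complex scalars that may depend on $\bm W$ and on the channel gains. The protocol \emph{realizes} $\bm W$ if, without noise, the outputs equal \eqref{eq:target} for all inputs. It is \emph{one-hop} if every $\bm x_i^t$ is a multiple of $\bm\theta_i$.
\end{definition}

For given gains, let $M^\star(\bm W)$ be the least number of blocks in which $\bm W$ can be realized. With noise, a protocol that realizes $\bm W$ returns \eqref{eq:target} plus a zero-mean Gaussian vector, as the decoder of \cite{shi} does. For fixed gains, scaling all inputs up and all outputs down makes its variance decay as $1/P$ when $P\to\infty$.

\subsection{Two-Hop AirComp Algorithm}\label{sec:alg}
We first describe the scheme for dense networks. Fix an integer $1\le s\le\sqrt N$ and let $J=\lceil N/s\rceil\ge s$. Label the devices by distinct pairs $(u,v)\in\{1,\dots,J\}\times\{1,\dots,s\}$. For $1\le a,b\le J$, let the source group $\cS_b$ consist of the devices with $u=b$. Let the destination group $\cD_a$ consist of those with $u+v\equiv a\pmod J$. Every group has at most $s$ members, and $|\cD_a\cap\cS_b|\le1$. Put $\cR_{ab}=\cN\setminus(\cD_a\cup\cS_b)$.

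In block $b$, each $j\in\cS_b$ sends $(\sqrt P/B)\bm\theta_j$. Every other device $k$ stores
\begin{equation}\label{eq:store}
\hat{\bm y}_k^b=\frac{B}{\sqrt P}\bm y_k^b=\sum_{j\in\cS_b}h_{kj}^b\bm\theta_j+\frac{B}{\sqrt P}\bm z_k^b .
\end{equation}
In block $J+a$, the group $\cD_a$ listens. For each $b$, choose $\bm c^{ab}=(c_k^{ab})_{k\in\cR_{ab}}$ to solve the linear system
\begin{equation}\label{eq:system}
\sum_{k\in\cR_{ab}}h_{ik}^{J+a}\,c_k^{ab}\,h_{kj}^b=w_{ij},\qquad i\in\cD_a,\ j\in\cS_b .
\end{equation}
With a scaling factor $\eta>0$, each $k\notin\cD_a$ sends
\begin{equation}\label{eq:forward}
\bm x_k^{J+a}=\eta\sum_{b:\,k\in\cR_{ab}}c_k^{ab}\hat{\bm y}_k^b .
\end{equation}
Substitution in \eqref{eq:channel} shows that $\bm y_i^{J+a}/\eta$ equals \eqref{eq:target} plus noise for every $i\in\cD_a$. Algorithm~\ref{alg} collects these steps. It takes $2J$ blocks and uses only past and current gains.

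\begin{algorithm}[t]
\caption{Two-Hop AirComp Consensus}\label{alg}
\For{$b=1,\dots,J$}{
The devices in $\cS_b$ send their scaled models.\\
All other devices store \eqref{eq:store}.
}
\For{$a=1,\dots,J$}{
Solve \eqref{eq:system} for $b=1,\dots,J$.\\
The devices outside $\cD_a$ send \eqref{eq:forward}.\\
Each $i\in\cD_a$ outputs $\bm y_i^{J+a}/\eta$.
}
\end{algorithm}

\section{Latency and Convergence Analysis}
Our upper bounds on $M^\star$ hold under the following assumption.

\begin{assumption}\label{as:generic}
The gains on the edges of $\cG$ follow one of three models: static and reciprocal ($h_{ij}^t=h_{ij}=h_{ji}$), static ($h_{ij}^t=h_{ij}$), or block fading (no relations). The free gains of the model have a joint density over any finite number of blocks. The gains of a phase are known at its start.
\end{assumption}

\begin{theorem}[Arbitrary graphs]\label{thm:all}
There is an absolute constant $C$ with the following property. Let $n_{\cG}\le N$ be the largest number of devices within $C\log^4N$ hops of one device. Under Assumption~\ref{as:generic}, almost surely, every matrix $\bm W$ supported on $\cG$ satisfies
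\[
M^\star(\bm W)\le C\sqrt{n_{\cG}}\,\log^{23}N .
\]
The transmit and listen schedule depends only on $\cG$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:all}.\end{proof}

Thus $\sqrt N(\log N)^{O(1)}$ blocks always suffice. We have not optimized the power of the logarithm. In a unit-disk graph, a ball of $R$ hops is covered by $O(R^2)$ cliques and so has $O(R^2\Delta)$ vertices. For these graphs the bound is $\sqrt\Delta(\log N)^{O(1)}$.

\begin{theorem}[Converse]\label{thm:converse}
Fix any channel gains. For almost every mixing matrix $\bm W$:
\begin{enumerate}
\item[(a)] $M^\star(\bm W)\ge\sqrt{2\bar\Delta}-2$;
\item[(b)] every one-hop protocol realizing $\bm W$ has at least $\bar\Delta/2$ blocks;
\item[(c)] if $\cG$ has girth at least $\bar\Delta/2$, then $M^\star(\bm W)\ge\bar\Delta/4$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

By (a), Theorem~\ref{thm:all} is tight up to logarithms on all graphs with $\bar\Delta=\Omega(N)$ and on all unit-disk graphs with $\bar\Delta=\Omega(\Delta)$. By (b), forwarding is essential. By (c), the number $n_{\cG}$ cannot be replaced by the degree without any other loss. For fully connected networks the answer is much sharper.

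\begin{theorem}[Complete graph]\label{thm:complete}
Let $\cG$ be complete, let $N\ge36$, and let Assumption~\ref{as:generic} hold. Almost surely,
\[
2\sqrt N-3\le M^\star(\bm W)\le2\sqrt N+8 .
\]
The upper bound holds for every $\bm W\in\C^{N\times N}$ and is achieved by Algorithm~\ref{alg}. The lower bound holds for almost every doubly stochastic matrix, with symmetry not imposed.
\end{theorem}
\begin{proof}See Appendix~\ref{app:complete}.\end{proof}

For symmetric matrices, Theorem~\ref{thm:converse}(a) matches the upper bound within a factor $\sqrt2+o(1)$. We next show that the saving in blocks need not amplify the noise.

\begin{assumption}\label{as:fading}
The gains $h_{ij}^t$, $i\ne j$, are independent copies of a circularly symmetric sub-Gaussian variable $h$ with $\E|h|^2=1$. The inputs and $\bm W$ are independent of the gains and noises of the phase. The expectation in the power constraint includes the fading, and $P\ge d\sigma^2$.
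\end{assumption}

This covers Rayleigh fading. Since $h$ may have an atom at zero, it also covers, after normalization, Rayleigh fading with links below a threshold $\gamma$ removed as in \cite{shi}. The graph then changes from block to block, and $\bm W$ need not be supported on it.

\begin{theorem}[Noise]\label{thm:noise}
Under Assumption~\ref{as:fading}, there are $c_1,C_1>0$, depending only on the law of $h$, such that the following holds for $N\ge C_1$. Let the rows of $\bm W$ have norm at most $\omega>0$. Algorithm~\ref{alg} can be run in at most $C_1\sqrt N$ blocks within the power constraint. There is an outage event, determined by the gains, of probability at most $e^{-c_1\sqrt N}$. For all gains outside it, device $i$ obtains \eqref{eq:target} plus a zero-mean Gaussian vector $\bm e_i$, and
\begin{equation}\label{eq:noise}
\frac1N\sum_i\E_{\bm z}\|\bm e_i\|^2\le\nu:=\frac{64\,d\sigma^2B^2\omega^2}{\sqrt N\,P}.
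\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

For a mixing matrix we may take $\omega\le1$. The corresponding noise bound in \cite{shi} is $d\sigma^2B^2/(\gamma^2P)$, which does not decrease with $N$. The effect on learning is as follows.

\begin{corollary}\label{cor}
Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, let $0<\alpha\le1/L$, and let $\bm W$ be a mixing matrix. Consider
\[
\bm\theta_i^{\tau+1}=\sum_jw_{ij}\,\Pi_B\bigl(\bm\theta_j^\tau-\alpha\nabla f_j(\bm\theta_j^\tau)\bigr),
\]
where $\Pi_B$ projects onto the ball of radius $B$. Let $\tilde{\bm\theta}_i^\tau$ be the iterates from the same start when the sums are computed as in Theorem~\ref{thm:noise}, keeping real parts and repeating any phase in outage. Then, for all $\tau$,
\[
\varepsilon_\tau:=\frac1N\sum_i\E\|\tilde{\bm\theta}_i^\tau-\bm\theta_i^\tau\|^2\le\frac{\nu}{\alpha\mu}.
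\]
\end{corollary}
\begin{proof}
The gradient step contracts distances by $1-\alpha\mu$, and $\Pi_B$ and $\bm W$ are nonexpansive. The noise is conditionally centered. Hence $\varepsilon_{\tau+1}\le(1-\alpha\mu)^2\varepsilon_\tau+\nu$ with $\varepsilon_0=0$.
\end{proof}

\section{Numerical Examples}
Table~\ref{tab} evaluates the bounds of Appendix~\ref{app:complete} on the complete graph. The entries are values of formulas, not simulation results. Algorithm~\ref{alg} already saves blocks at $N=20$, the network size used in \cite{shi}. At $N=10^4$ it shortens the phase by a factor of $49$ and is within six blocks of the lower bound.

\begin{table}[h]
\caption{Blocks per consensus phase for a generic doubly stochastic matrix}\label{tab}
\centering
\begin{tabular}{l|rrrrr}
\hline
$N$ & 20 & 100 & 400 & 2500 & 10000\\
\hline
Interference-free scheduling & 20 & 100 & 400 & 2500 & 10000\\
Algorithm~\ref{alg} & 14 & 24 & 44 & 104 & 204\\
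Lower bound & 7 & 18 & 38 & 98 & 198\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
Forwarding overheard signals reduces the worst-case length of an exact over-the-air consensus phase from order $N$ to about $\sqrt N$ blocks, and no analog protocol does better in general.

The results have three limits. The protocols use global channel knowledge, whose acquisition is not counted. The noise is controlled uniformly in $N$ only under Assumption~\ref{as:fading}. The converse concerns generic matrices and the protocols of Definition~\ref{def:protocol}. It does not cover coding across coordinates or digital schemes, and special matrices can be cheaper: the plain average on a complete graph takes two blocks.

\appendices
\section{Proof of Theorem \ref{thm:all}}\label{app:all}
The ability to realize \emph{all} matrices between two sets of devices can be certified by one nonzero determinant. We may check that determinant on a convenient channel, in which most links are switched off. We therefore split the graph into isolated, well-connected clusters and construct such a channel in each.

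\begin{lemma}\label{lem:special}
Let $\Phi_h:\C^u\to\C^v$ be a linear map whose entries are polynomials in the gains. If $\Phi_h$ is onto for one static reciprocal choice of gains on $\cG$, with zeros allowed, then it is almost surely onto under Assumption~\ref{as:generic}.
\end{lemma}
\begin{proof}
Some $v\times v$ minor is nonzero at that choice, which lies in the parameter space of all three models. In each model the minor is thus a nonzero polynomial, and its zero set is null.
\end{proof}

\subsection{Clusters}
Put $\Lambda=\lceil\log_2N\rceil$ and $\phi=1/(80\Lambda^3)$. Let $\cA,\cB\subseteq\cN$ be disjoint, and let $\cF$ be the bipartite graph of \emph{all} edges of $\cG$ between them. Given an integer $q\ge1$, assign $q$ \emph{ports} to each device in $\cA$ and one to each device in $\cB$. Two ports are adjacent if their devices are equal or adjacent in $\cF$.

A set $K\subseteq\cA\cup\cB$ is a \emph{cluster} if every set $U$ of at most half of its ports satisfies $|\partial U|\ge\phi|U|$. Here $\partial U$ consists of the ports of $K$ outside $U$ that have a neighbor in $U$.

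\begin{lemma}\label{lem:clusters}
For every nonempty $\cE'\subseteq\cE$ there are $\cA,\cB,q$ and disjoint clusters, with at most $N^2$ ports in total, such that no edge of $\cF$ joins different clusters and at least $|\cE'|/(4\Lambda^2)$ edges of $\cE'\cap\cF$ lie inside clusters.
\end{lemma}
\begin{proof}
Take a bipartition of $\cN$ crossed by at least half of $\cE'$. On each side, group the devices of positive $\cE'$-degree by the interval $[2^p,2^{p+1})$ that contains this degree. There are at most $\Lambda$ groups on each side. Hence two groups $\cA,\cB$ on opposite sides, with exponents $p\ge p'$, are joined by at least $|\cE'|/(2\Lambda^2)$ edges of $\cE'$.

Set $q=2^{p-p'}$. A device with $k$ ports has $\cE'$-degree in $[2^{p'}k,2^{p'+1}k)$. So the total number of ports is $n_0\le2^{1-p'}|\cE'|\le N^2$.

Start with the single piece $\cA\cup\cB$. Suppose that a piece $K$ is not a cluster, and let $U$ violate the condition. Let $Y$ be the set of devices owning a port in $U$, and let $X$ be the set of their $\cF$-neighbors in $K\setminus Y$. All ports of $X$ lie in $\partial U$. All ports of $Y$ lie in $U\cup\partial U$, so $Y$ has at most three quarters of the ports of $K$. Delete $X$, replace $K$ by $Y$ and $K\setminus(X\cup Y)$, and charge $\phi$ to each port in $U$. The charge exceeds the number of deleted ports.

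The process ends with clusters that have no $\cF$-edges between them. A port is charged at most $\log_{4/3}N^2\le5\Lambda$ times. The deleted devices therefore meet at most
\[
2^{p'+1}\cdot5\Lambda\phi n_0\le20\Lambda\phi|\cE'|=\frac{|\cE'|}{4\Lambda^2}
\]
edges of $\cE'$. All other edges of $\cE'\cap\cF$ lie inside clusters.
\end{proof}

We use \emph{alternating} protocols. In odd blocks, only devices of $\cA$ transmit, and only receptions in $\cB$ are used. In even blocks the roles are reversed. Devices outside the clusters are silent. Only edges of $\cF$ then matter, so all clusters can operate simultaneously without affecting each other.

\subsection{Routing on a Special Channel}
\begin{lemma}\label{lem:route}
Consider a cluster with $n$ ports, $2\le n\le N^2$. There is a subgraph $\cF_0\subseteq\cF$ on its devices with the following property. Let the gains be $1$ on $\cF_0$ and $0$ elsewhere, with no noise. Suppose that each port is the origin of at most $\rho$ packets and the destination of at most $\rho$ packets, a packet being a vector in $\C^d$. Then an alternating store-and-forward protocol delivers all packets in $O(\Lambda^{16}q(\rho+\Lambda))$ blocks.
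\end{lemma}
\begin{proof}
We use a theorem of Olesker-Taylor and Zanetti \cite{otz}. If an $n$-vertex graph satisfies $|\partial U|\ge\phi|U|$ whenever $|U|\le n/2$, then it supports a symmetric stochastic matrix $\bm Q$ with $1-\lambda_2(\bm Q)\ge c\phi^2/\log n$, for an absolute $c>0$. On the port graph this gives a gap of at least $g$, for some $0<g\le1$ with $1/g=O(\Lambda^7)$.

\emph{Sparsification.} By Birkhoff's theorem, $\bm Q$ is the mean of a random permutation matrix $\bm\Pi$ whose support is contained in that of $\bm Q$. Take $m=\lceil17\ln(n)/g\rceil$ independent copies and put $\bm X_k=\bm I-(\bm\Pi_k+\bm\Pi_k^\top)/2$. On $\bm1^\perp$ we have $\bm0\preceq\bm X_k\preceq2\bm I$ and $\E\bm X_k\succeq g\bm I$. The matrix Chernoff bound \cite{tropp} gives, on this subspace,
\[
\Pr\Bigl[\lambda_{\min}\Bigl(\sum_k\bm X_k\Bigr)\le\frac{mg}{2}\Bigr]\le ne^{-mg/16}<1 .
\]
Fix an outcome outside this event and let $\bm Q_0=\bm I-\frac1{2m}\sum_k\bm X_k$. This matrix is symmetric, stochastic and positive semidefinite. Its gap is at least $g/4$, and it joins each port to at most $2m$ others. For $\ell=\lceil4\ln(2n)/g\rceil$, every entry of $\bm Q_0^\ell$ is at least $1/n-(1-g/4)^\ell\ge1/(2n)$. Let $\cF_0$ consist of the pairs of distinct devices that have ports joined by $\bm Q_0$.

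\emph{Paths.} Independently for each packet, choose a uniform intermediate port. From each of the packet's two endpoints, run an $\ell$-step $\bm Q_0$-walk conditioned to end at that port. Join the two walks into a path of $2\ell$ steps.

The law of each half is at most twice the law of the unconditioned walk. Since $\bm Q_0$ is doubly stochastic, the expected number of packets at a given port after a given step is at most $2\rho$. A sum of independent indicators reaches a value $R$ of at least six times its mean with probability at most $2^{-R}$. A union bound over $n(2\ell+1)$ events gives paths for which all these numbers are at most $\rho'=O(\rho+\Lambda)$.

\emph{Scheduling.} Execute the $2\ell$ steps in order. Moves within a device are free. Two hops $u\to v$ and $u'\to v'$ of the same step and direction \emph{conflict} if $u'v$ or $uv'$ is an edge of $\cF_0$. This includes the cases $u=u'$ and $v=v'$.

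A device in $\cA$ holds at most $q\rho'$ packets and has at most $2mq$ neighbors in $\cF_0$. For a device in $\cB$ the bounds are $\rho'$ and $2m$. Thus the neighbors of any device together hold at most $2mq\rho'$ packets, both before and after the step. Each hop therefore has at most $4mq\rho'$ conflicts.

Color the hops of each direction greedily, and give each color one block of the appropriate parity. Every scheduled receiver then hears exactly its own packet. The total is $O(\ell mq\rho')$ blocks, and $\ell,m=O(\Lambda^8)$.
\end{proof}

\subsection{Computing on the Actual Channel}
\begin{lemma}\label{lem:compute}
Let a cluster from Lemma~\ref{lem:clusters} have $a$ devices in $\cA$ and $b$ in $\cB$, and put $r=\lceil\sqrt{a+b}\rceil$. Almost surely, every linear map from one side to the other that is supported on $\cF$ can be realized by an alternating protocol in $O(r\Lambda^{20})$ blocks.
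\end{lemma}
\begin{proof}
If $a\le r$, serve the devices of $\cA$ one at a time. Each either broadcasts its model or receives a sum precoded by channel inversion. This takes at most $2r$ blocks.

Suppose that $a>r$. Apply the expansion condition to the ports of $\lfloor a/2\rfloor$ devices of $\cA$. Their boundary lies in $\cB$, so $b\ge\phi qa/3$. Hence
\begin{equation}\label{eq:q}
qa\le3r^2/\phi,\qquad q\le3r/\phi .
\end{equation}
Split the two sides into $\lceil a/r\rceil\le2a/r$ and $\lceil b/r\rceil\le r$ groups of size at most $r$. Call a pair of groups from opposite sides a \emph{tile}. There are at most $2a$ tiles. Give each tile a host in $\cA$, with at most two tiles per host.

Introduce a free coefficient $c_{ij}$ for \emph{every} source $j$ and destination $i$, adjacent or not. Consider the following protocol on the special channel of Lemma~\ref{lem:route}.
\begin{enumerate}
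\item Each source $j$ sends a copy of $\bm\theta_j$ to the host of each tile containing $j$.
\item For each destination $i$ of a tile, the host forms $\sum_jc_{ij}\bm\xi_j$. The sum runs over the sources of the tile, and $\bm\xi_j$ is the vector stored as the packet from $j$.
\item The hosts send these vectors to their destinations, and each destination adds its packets.
\end{enumerate}
In each of steps 1 and 3, a device of $\cA$ is an endpoint of at most $3r$ packets, which we spread evenly over its ports. A device of $\cB$ is an endpoint of at most $2a/r$ packets. So we may take $\rho=3r/q+1+2a/r$. By \eqref{eq:q}, $q(\rho+\Lambda)=O(r\Lambda/\phi)=O(r\Lambda^4)$, and Lemma~\ref{lem:route} gives $O(r\Lambda^{20})$ blocks.

Now run the same instructions on the actual channel. Each device stores whatever it hears in the block assigned to a packet, and forwards that vector in place of the packet. Steps 1 and 3 are linear maps with entries polynomial in the gains, and they do not involve $\bm c=(c_{ij})$. Step 3 acts only on the vectors formed in step 2. The matrix from sources to destinations is therefore $\Phi_h(\bm c)$, where $\Phi_h:\C^{ab}\to\C^{ab}$ is linear and has polynomial entries.

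On the special channel, $\Phi_h$ is the identity. By Lemma~\ref{lem:special}, it is almost surely onto on the actual channel. Choose $\bm c$ to be the preimage of the desired matrix.
\end{proof}

\subsection{Completion of the Proof}
In a cluster, a ball of ports grows by a factor of at least $1+\phi$ per step until it contains more than half of the ports. The cluster thus has diameter $O(\Lambda/\phi)=O(\Lambda^4)$. If $C$ is large enough, it has at most $n_{\cG}$ devices.

Start with $\cE'=\cE$ and apply Lemma~\ref{lem:clusters}. In all clusters simultaneously, apply Lemma~\ref{lem:compute} once in each direction to the original inputs. Use the weights $w_{ij}$ on the edges of $\cE'\cap\cF$ inside the cluster, and zero elsewhere. Remove these edges from $\cE'$ and repeat.

Each round takes $O(\sqrt{n_{\cG}}\Lambda^{20})$ blocks and removes at least a fraction $1/(4\Lambda^2)$ of $\cE'$. After $O(\Lambda^3)$ rounds no edge remains. Device $i$ adds its results from all rounds and $w_{ii}\bm\theta_i$, which gives \eqref{eq:target}. Neither the schedule nor the finitely many exceptional null sets depend on $\bm W$. \hfill$\square$

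\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
We may take $d=1$ and no noise. We use the following fact. If $v>u$, any $v$ polynomials in $u$ complex variables are algebraically dependent. The real points in the image of the corresponding map are thus a null subset of $\R^v$. For each $M$ there are finitely many transmit and listen schedules, so it suffices to treat one.

\subsection{Parts (a) and (b)}
A device that listens in $k$ blocks forms $M-k+1$ combinations of at most $k+1$ values. It has at most $(M/2+1)^2$ coefficients. The realized weights are polynomials in the coefficients. If a non-null set of mixing matrices is realized, then $N(M/2+1)^2\ge|\cE|=N\bar\Delta/2$, which is (a).

In a one-hop protocol, the off-diagonal weights depend on one coefficient per device and block, namely a precoder or a decoder weight. Hence $NM\ge|\cE|$, which is (b).

\subsection{Part (c)}
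Suppose that $\bm W$ is realized with $1\le M<\bar\Delta/4$. The girth then exceeds $2M$. Copy the gains and the protocol to the universal covering tree of $\cG$. Signals travel at most $M$ hops, and the covering map is injective on balls of radius $M$. On the tree, the protocol therefore produces the weights $w_{ij}$ between neighbors and zero weights at distance two or more.

Let $\bm x_i[\theta]\in\C^M$ list the transmissions of vertex $i$ under a finitely supported input $\theta$. Put $\bm H_{ij}=\operatorname{diag}(h_{ij}^1,\dots,h_{ij}^M)$. Let $\bm b_j=\bm x_j[\delta_j]$, where $\delta_j$ is the unit input at $j$. Define $\bm a_i$ so that adding $\bm\zeta\in\C^M$ to the signal arriving at $i$ changes the output of $i$ by $\bm a_i^\top\bm\zeta$, echoes included.

These vectors depend only on the underlying device of $\cG$. The vector $\bm a_i$ is supported on the listening blocks of $i$, and $\bm b_i$ on its transmitting blocks. Over all devices they have $NM$ free entries. We show that on most edges
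\begin{equation}\label{eq:onehop}
w_{ij}=\bm a_i^\top\bm H_{ij}\bm b_j .
\end{equation}

For a neighbor $j$ of $i$, let $X_{ij}\subseteq\C^M$ be the space of vectors $\bm x_i[\theta]$ with $\theta$ supported on the branch at $i$ that contains $j$. Call $j$ \emph{essential} for $i$ if $X_{ij}\not\subseteq\sum_{k\ne j}X_{ik}$. Witness vectors for different essential neighbors are linearly independent, so there are at most $M$ such neighbors. Call an edge \emph{good} if neither end is essential for the other. This depends only on the underlying edge of $\cG$, and at least $|\cE|-NM$ edges of $\cG$ are good.

Fix a good edge $ij$, which splits the tree into $T_i\ni i$ and $T_j\ni j$. The signals crossing it are $\bm f=\bm H_{ij}\bm x_j$ and $\bm g=\bm H_{ji}\bm x_i$. When the inputs on $T_i$ vanish, that side responds linearly to $\bm f$. We can then write $\bm g=\bm R_i\bm f$, and the output of $i$ is $\bm o^\top\bm f$ for some vector $\bm o$. Likewise $\bm f=\bm R_j\bm g$ when the inputs on $T_j$ vanish. By causality, $\bm\Gamma=\bm R_j\bm R_i$ is nilpotent.

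Let $V$ and $V_0\subseteq V$ be the spaces of vectors $\bm f[\theta]$ with $\theta$ supported on $T_j$ and on $T_j\setminus\{j\}$, respectively. Since the weights vanish at distance two or more, $\bm o^\top V_0=0$.

We claim that $\bm\Gamma V\subseteq V_0$. Take $\theta$ supported on $T_j$. Since $j$ is not essential for $i$, some $\theta'$ supported on $T_i$ gives $\bm g[\theta']=\bm g[\theta]=\bm R_i\bm f[\theta]$. Then $\bm f[\theta']=\bm\Gamma\bm f[\theta]$. Since $i$ is not essential for $j$, some $\theta''$ supported on $T_j\setminus\{j\}$ gives $\bm f[\theta'']=\bm f[\theta']$. This proves the claim.

A signal injected at $i$ is multiplied by $\bm\Gamma$ on each round trip across the edge, so $\bm a_i^\top=\bm o^\top(\bm I-\bm\Gamma)^{-1}$. Also $\bm H_{ij}\bm b_j=\bm f[\delta_j]\in V$. Consequently
\[
\bm a_i^\top\bm H_{ij}\bm b_j=\sum_{k\ge0}\bm o^\top\bm\Gamma^k\bm f[\delta_j]=\bm o^\top\bm f[\delta_j]=w_{ij},
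\]
which is \eqref{eq:onehop}.

Since $M<\bar\Delta/4$, more than $NM$ edges are good. Their weights are polynomials in $NM$ variables. There are finitely many possible sets of good edges, so $\bm W$ lies in a null set. \hfill$\square$

\section{Proof of Theorem \ref{thm:complete}}\label{app:complete}
Take $s=\lfloor\sqrt N\rfloor-1$, so that $|\cR_{ab}|\ge N-2s\ge s^2$. Fix $a,b$, and take a variable $\xi_i$ for each $i\in\cD_a\cup\cS_b$. Because $|\cD_a\cap\cS_b|\le1$, the monomials $\xi_i\xi_j$ with $(i,j)\in\cD_a\times\cS_b$ are distinct. They are therefore linearly independent as functions. Hence there are at most $s^2$ points $\xi$ whose vectors $(\xi_i\xi_j)_{i,j}$ span $\C^{\cD_a\times\cS_b}$.

Assign each point to a different relay $k\in\cR_{ab}$, and set $h_{ik}=h_{ki}=\xi_i$ in all blocks. For this static reciprocal channel, \eqref{eq:system} is solvable for every right-hand side. By Lemma~\ref{lem:special}, the same holds almost surely, simultaneously for all $a,b$. Thus $M^\star(\bm W)\le2\lceil N/s\rceil$ whenever $N\ge4$. For $x=\sqrt N\ge6$ we have $N/s<x^2/(x-2)\le x+3$, which gives the upper bound.

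A doubly stochastic matrix is determined by its leading $(N-1)\times(N-1)$ submatrix, which ranges over a full-dimensional polytope. The count in Appendix~\ref{app:converse} gives $N(M/2+1)^2\ge(N-1)^2$ for almost every such matrix. Hence $M\ge2(N-1)/\sqrt N-2\ge2\sqrt N-3$. \hfill$\square$

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
Condition on the inputs and on $\bm W$. Take $s=\lfloor c_0\sqrt N\rfloor$, with $c_0\le1$ chosen below. For large $N$ we have $|\cR_{ab}|\ge N/2$ and $2J\le C_1\sqrt N$. Write $\bm W_{ab}$ for the submatrix on $\cD_a\times\cS_b$.

\emph{Outage.} Fix $a,b$. For $k\in\cR_{ab}$, put $\bm g_k=(h_{ik}^{J+a})_{i\in\cD_a}$, $\bm h_k=(h_{kj}^b)_{j\in\cS_b}$ and $\bm v_k=\bm g_k\otimes\bm h_k$. The $\bm v_k$ are independent and identically distributed, circularly symmetric, and have identity covariance. Let $G_{ab}$ be the event that
\[
\sum_k\bm v_k\bm v_k^*\succeq\frac N4\bm I,\qquad\max_k\|\bm g_k\|^2\le2s,\qquad\max_k\|\bm h_k\|^2\le2s .
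\]

Let $\kappa=\max\{2,\E|h|^4\}$. Expanding the fourth power gives $\E|\bm u^\top\bm h_k|^4\le\kappa\|\bm u\|^4$, and likewise for $\bm g_k$. For any matrix $\bm U$, conditioning on $\bm h_k$ and using Minkowski's inequality gives
\[
\E|\bm g_k^\top\bm U\bm h_k|^4\le\kappa\,\E\|\bm U\bm h_k\|^4\le\kappa^2\|\bm U\|_F^4 .
\]

We use Oliveira's lower-tail theorem \cite{oliveira}. Take $n$ independent copies of a vector $X\in\R^p$ with second-moment matrix $\bm\Sigma$, such that $(\E(\bm u^\top X)^4)^{1/2}\le K\bm u^\top\bm\Sigma\bm u$ for all $\bm u$. With probability at least $1-\delta$, their empirical second-moment matrix dominates
\[
\Bigl(1-C_2K\sqrt{(p+2\ln(2/\delta))/n}\Bigr)\bm\Sigma ,
\]
where $C_2$ is absolute.

Apply this to $X=(\operatorname{Re}\bm v_k,\operatorname{Im}\bm v_k)$, with $\bm\Sigma=\bm I/2$, $K=2\kappa$, $p\le2s^2$ and $\delta=2e^{-s^2}$. For small $c_0$ the factor is at least $1/2$. Adding the bounds for the real and imaginary parts of $\bm u^*\bm v_k$ gives $\sum_k|\bm u^*\bm v_k|^2\ge|\cR_{ab}|\,\|\bm u\|^2/2$. This implies the first condition of $G_{ab}$.

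By Bernstein's inequality, each of the squared norms exceeds $2s$ with probability at most $e^{-c's}$, where $c'>0$ depends on the law of $h$. Declare an outage if some $G_{ab}$ fails. A union bound gives probability at most $e^{-c_1\sqrt N}$ for large $N$.

On $G_{ab}$, let $\bm c^{ab}$ be the solution of \eqref{eq:system} of least norm. Otherwise let $\bm c^{ab}=\bm0$. This rule treats the relays in $\cR_{ab}$ symmetrically, so
\begin{equation}\label{eq:c}
\|\bm c^{ab}\|^2\le\frac{4\|\bm W_{ab}\|_F^2}{N},\qquad\E|c_k^{ab}|^2\le\frac{8\|\bm W_{ab}\|_F^2}{N^2}.
\end{equation}

\emph{Power.} The first $J$ blocks meet the constraint because $\|\bm\theta_j\|\le B$. For block $J+a$, the Cauchy--Schwarz inequality gives
\[
\|\bm x_k^{J+a}\|^2\le\eta^2\sum_{b,b'}|c_k^{ab}|^2\,\|\hat{\bm y}_k^{b'}\|^2 ,
\]
where $b,b'\le J$ range over the blocks in which $k$ listened. If $b'\ne b$, the two factors are independent, and $\E\|\hat{\bm y}_k^{b'}\|^2\le(s+1)B^2$ because $P\ge d\sigma^2$. If $b'=b$, then on $G_{ab}$ the mean of $\|\hat{\bm y}_k^b\|^2$ over the noise is at most $(2s^2+1)B^2$.

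We have $J(s+1)+2s^2+1\le7N$ and $\sum_b\|\bm W_{ab}\|_F^2\le s\omega^2$. With \eqref{eq:c}, these give
\[
\E\|\bm x_k^{J+a}\|^2\le56\,\eta^2B^2s\omega^2/N .
\]
The choice $\eta^2=PN/(56B^2s\omega^2)$ meets the constraint.

\emph{Noise.} Outside the outage, all systems \eqref{eq:system} hold. For $i\in\cD_a$ the error is
\[
\bm e_i=\frac{B}{\sqrt P}\sum_b\sum_{k\in\cR_{ab}}h_{ik}^{J+a}c_k^{ab}\bm z_k^b+\frac{\bm z_i^{J+a}}{\eta}.
\]
Its terms are independent centered Gaussians, given the gains. Using $\|\bm g_k\|^2\le2s$, \eqref{eq:c} and $\|\bm W\|_F^2\le N\omega^2$, we obtain
\begin{align*}
\sum_i\E_{\bm z}\|\bm e_i\|^2
&\le\frac{d\sigma^2B^2}{P}\cdot2s\sum_{a,b}\|\bm c^{ab}\|^2+\frac{Nd\sigma^2}{\eta^2}\\
&\le(8+56)\,\frac{d\sigma^2B^2s\omega^2}{P}.
\end{align*}
Dividing by $N$ and using $s\le\sqrt N$ gives \eqref{eq:noise}. \hfill$\square$

\begin{thebibliography}{24}
\bibitem{tutorial} Z.~Chen, N.~Michelusi, T.~Charalambous, and K.~Huang, ``Distributed consensus, optimization, and learning under communication constraints,'' arXiv:2611.06524, 2026.
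\bibitem{xiao} L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Syst. Control Lett.}, vol.~53, 2004.
\bibitem{ozfatura} E.~Ozfatura, S.~Rini, and D.~G\"und\"uz, ``Decentralized SGD with over-the-air computation,'' in \emph{Proc. IEEE Globecom}, 2020.
\bibitem{xing} H.~Xing, O.~Simeone, and S.~Bi, ``Federated learning over wireless device-to-device networks: Algorithms and convergence analysis,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.
\bibitem{shi} Y.~Shi, Y.~Zhou, and Y.~Shi, ``Over-the-air decentralized federated learning,'' in \emph{Proc. IEEE ISIT}, 2021, arXiv:2106.08011.
\bibitem{chen} Z.~Chen and Y.~Malitsky, ``Over-the-air computation with multiple receivers: A space-time approach,'' arXiv:2208.11751, 2022.
\bibitem{nazer} B.~Nazer, A.~G. Dimakis, and M.~Gastpar, ``Local interference can accelerate gossip algorithms,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~5, 2011.
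\bibitem{nguyen} T.~Nguyen and T.~He, ``Optimizing stochastic gradient push under broadcast communications,'' arXiv:2604.15549, 2026.
\bibitem{michelusi} N.~Michelusi, ``Non-coherent over-the-air decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol.~72, 2024.
\bibitem{lan} Q.~Lan, H.~S. Kang, and K.~Huang, ``Simultaneous signal-and-interference alignment for two-cell over-the-air computation,'' arXiv:2001.03309, 2020.
\bibitem{dong} Y.~Dong, H.~Sun, and S.~A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770, 2026.
\bibitem{cj} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{multicluster} ``Interference alignment for multi-cluster over-the-air computation,'' arXiv:2510.04745, 2025.
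\bibitem{segarra} S.~Segarra, A.~G. Marques, and A.~Ribeiro, ``Optimal graph-filter design and applications to distributed linear network operators,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{rankov} B.~Rankov and A.~Wittneben, ``Spectral efficient protocols for half-duplex fading relay channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~25, 2007.
\bibitem{dana} A.~F. Dana and B.~Hassibi, ``On the power efficiency of sensory and ad hoc wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{geng} Q.~Geng, S.~Kannan, and P.~Viswanath, ``Interactive interference alignment,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, 2014.
\bibitem{ps} M.~S. Paterson and L.~J. Stockmeyer, ``On the number of nonscalar multiplications necessary to evaluate polynomials,'' \emph{SIAM J. Comput.}, vol.~2, 1973.
\bibitem{kvv} R.~Kannan, S.~Vempala, and A.~Vetta, ``On clusterings: Good, bad and spectral,'' \emph{J. ACM}, vol.~51, 2004.
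\bibitem{valiant} L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \emph{Proc. ACM STOC}, 1981.
\bibitem{km} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.
\bibitem{otz} S.~Olesker-Taylor and L.~Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' \emph{Probab. Theory Related Fields}, vol.~188, 2024.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{oliveira} R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\end{thebibliography}
\end{document}
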